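# A short proof of practical stability for delay-adaptive approximate predictor feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhan, Krstic and Shi established practical stability of a delay-adaptive controller whose predictor is accurate to within $\epsilon$ on a bounded domain. Their main theorem concerns exponentially stabilizable nonlinear plants with linear growth bounds and a measured actuator state. It requires $\epsilon$, the initial state and the width of the delay interval to be small relative to a radius set by that domain. We prove the theorem as stated from Gronwall's inequality and one linear scalar differential inequality. The proof uses no backstepping transformation, no Lyapunov–Krasovskii functional, and no property of the update law except projection. Its comparison functions are explicit and independent of the adaptation gains. A second short argument gives gain-dependent functions which, for globally Lipschitz plants, admit a delay interval of any width once the domain is large enough.

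## 1 Introduction

In this work we give an elementary proof of the main theorem of Bhan, Krstic and Shi [1, Theorem 3], announced in [2]. The theorem bounds the state of a nonlinear plant with an unknown constant input delay, when the actuator state is measured and the predictor is approximated. The bound consists of a decaying term and two residuals, one in the approximation error $\epsilon$ and one in the width $\overline{\Delta D}$ of the known delay interval.

Our starting point is that, when the actuator state is measured, the delay estimate is merely a scalar parameter in the predictor ODE. At the true delay, that ODE returns the future state exactly. The implemented prediction therefore misses the future state by $O(\epsilon+\overline{\Delta D})$, whatever the estimator does. The plant is the delay-free closed loop driven by an error of this size, and the two residuals follow (Section 4).

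The statement in [1] requires $\alpha_2^*(\overline{\Delta D})<\overline\Gamma$, for a comparison function $\alpha_2^*$ and a radius $\overline\Gamma$ that are fixed before the adaptation gains. Section 4 follows this order of quantifiers, and the intervals it admits have bounded width. The proof in [1] lets the comparison functions depend on the gains, which can admit wider intervals. So that nothing is lost, Section 5 proves that version too. We do not reprove the separate local theorem of [1] for an unmeasured actuator state (see Remark 2).

### 1.1 Delay-adaptive predictor feedback

The controller is due to Bresch-Pietri and Krstic, for linear [3] and nonlinear [4] plants. The proof in [1] extends their analysis. It takes from [4] a target PDE, two lemmas of estimates, and bounds on a logarithmic Lyapunov–Krasovskii functional. It then uses a reverse Young inequality to prepare the derivative of this functional for a nonlinear comparison theorem [5, Appendix C].

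Section 4 needs none of these steps. Section 5 keeps the energy and the cancellation for which the update law of [4] was designed. It replaces the target PDE by differentiation of an ODE flow, and the logarithm, reverse Young inequality and comparison theorem by an integrating factor. No result of [1] or [4] is used in either section.

### 1.2 Robustness to prediction errors

Treating a prediction error as a measurement error in a delay-free loop is an established idea. Findeisen, Grüne, Pannek and Varutti [6] use it for discrete-time networked systems. Karafyllis and Krstic prove delay robustness of linear predictor feedback by a small-gain argument [7], and study approximate nonlinear predictors in [8]. Local robustness of nonlinear predictors to delay perturbations is proved by backstepping in [9].

For known delays, neural operator predictors are analyzed in [10,11]. In particular, [11] compares the prediction with the true future state, through a transport PDE, and closes with a continuation argument. Our contribution is to show that such a comparison suffices for the delay-adaptive theorem of [1].

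### 1.3 Notation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2[0,1]$ norm in $x$. The letter $c$ denotes a positive constant that may change from line to line. It depends only on the constants $\lambda, C_1,C_2,M_{1:4},\underline D,\overline D$ introduced below. All constants and comparison functions remain valid when $[\underline D,\overline D]$ is replaced by a subinterval containing the true delay.

## 2 Technical background

### 2.1 Delay-adaptive control

The plant is
$$\dot X(t)=f(X(t),U(t-D)),\tag{1}$$
with $X\in\mathbb R^n$, $U\in\mathbb R$, $f\in C^2$ and $f(0,0)=0$. The unknown delay satisfies $0<\underline D\le D\le\overline D$, and $\overline{\Delta D}=\overline D-\underline D$. The assumptions are those of [1].

**Assumption 1.** The delay-free plant is strongly forward complete.

**Assumption 2.** A feedback $\kappa\in C^2$ makes the delay-free loop globally exponentially stable, with a $C^1$ Lyapunov function $V$ satisfying
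$$V'(X)f(X,\kappa(X))\le-\lambda V(X),\qquad |X|^2\le V(X)\le C_1|X|^2,\qquad |V'(X)|\le C_2|X|.$$

**Assumption 3.** On the domain $\{|X|\le\overline X,\ |U|\le\overline U\}$, the function $f$ is Lipschitz with constant $C_f$.

**Assumption 4.** For all $X$ and $U$,
$$|f(X,U)|\le M_1(|X|+|U|),\quad |\partial_Xf(X,U)|\le M_2,\quad |\kappa(X)|\le M_3|X|,\quad |\kappa'(X)|\le M_4 .$$

The function $V$ is part of the design data, since it enters the update law. Assumption 1 follows from Assumption 4 and is not used separately.

The measured actuator state is $u(x,t)=U(t+D(x-1))$, $x\in[0,1]$. For $\varphi\in[\underline D,\overline D]$, let $P_\varphi(\cdot,t)$ solve
$$P_\varphi(x,t)=X(t)+\varphi\int_0^x f(P_\varphi(y,t),u(y,t))\,dy .\tag{2}$$
By uniqueness of solutions,
$$P_D(x,t)=X(t+Dx).\tag{3}$$
Given an estimate $\breve D(t)$, put $\tilde D=D-\breve D$ and $\breve p(x,t)=P_{\breve D(t)}(x,t)$. The update law, with gains $\gamma,b>0$, is
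$$\dot{\breve D}=\gamma\,\mathrm{Proj}_{[\underline D,\overline D]}\{\breve D,\phi\},\qquad \phi=-\frac1N\int_0^1(1+x)\,q_1w\,dx,\tag{4}$$
where
$$w=u-\kappa(\breve p),\qquad N=1+V(X)+b\int_0^1(1+x)w^2dx,$$
$$q_1(x,t)=\kappa'(\breve p(x,t))\,\Phi(x,0,t)\,f(X(t),u(0,t)).$$
Here $\Phi$ is the transition matrix of $dr/dx=\breve D\,\partial_Xf(\breve p,u)\,r$. The projection returns $0$ when $\breve D$ is an endpoint and $\phi$ points outward, and returns $\phi$ otherwise. Hence
$$\breve D(t)\in[\underline D,\overline D],\qquad |\dot{\breve D}|\le\gamma|\phi|,\qquad \gamma\tilde D\phi\le\tilde D\dot{\breve D}.\tag{5}$$

### 2.2 Neural operator approximate predictors

The implemented control is
$$U(t)=\kappa(\breve P_{\rm NO}(t)),\qquad t\ge0,\tag{6}$$
where $\breve P_{\rm NO}(t)$ is the output of a neural operator evaluated at $(X(t),u(\cdot,t),\breve D(t))$. As in [1], the only property of it that we use is its accuracy on the domain:
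$$|\breve P_{\rm NO}(t)-\breve p(1,t)|\le\epsilon\quad\text{whenever } |X(t)|\le\overline X\text{ and } |U|\le\overline U\text{ on }[t-D,t).\tag{7}$$
Universal approximation [12] supplies such accuracy on compact sets of arguments. We take (7) as a hypothesis along the solution.

As in [1], the results are a priori estimates for solutions of (1), (4), (6). A solution is defined on an interval $[0,T)$ with $T\le\infty$. The signals $X$ and $\breve D$ are locally absolutely continuous, and $U$ is continuous apart from a possible jump at $0$. The initial data satisfy $\breve D(0)\in[\underline D,\overline D]$ and $|U|\le\overline U$ on $[-D,0)$. Equation (1) extends $X$ to $[0,T+D)$.

## 3 Predictor estimates

Define the continuous function $S\ge0$ by
$$S(t)^2=|X(t)|^2+\int_{t-D}^tU(\theta)^2d\theta=|X(t)|^2+D\|u(t)\|^2 .$$

**Lemma 1.** *There is a constant $K=c\ge1$ such that, for $\varphi,\psi\in[\underline D,\overline D]$ and $x\in[0,1]$,*
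$$|P_\varphi(x,t)|\le KS(t),\qquad |P_\varphi(x,t)-P_\psi(x,t)|\le K|\varphi-\psi|\,S(t).$$

**Proof.** Gronwall's inequality in (2) gives $|P_\varphi|\le e^{\overline DM_1}(|X|+\overline DM_1\|u\|)\le cS$. Thus $\int_0^1|f(P_\psi,u)|\,dy\le cS$, and subtracting two copies of (2) gives
$$|P_\varphi-P_\psi|(x)\le c|\varphi-\psi|S+\overline DM_2\int_0^x|P_\varphi-P_\psi|\,dy .$$
Apply Gronwall's inequality again. ∎

Set
$$R=\frac{\min\{\overline X,\overline U/M_3\}}{K+1},\qquad \ell=\frac{C_2^2C_f^2}{2\lambda}.$$
Call $[0,\tau]\subset[0,T)$ *admissible* if $\epsilon<R$ and $S\le R$ on $[0,\tau]$.

**Lemma 2.** *If $[0,\tau]$ is admissible, then the error bound in (7) holds on $[0,\tau]$, and for almost every $s\in[0,\tau+D]$,*
$$\frac{d}{ds}V(X(s))\le-\frac\lambda2V(X(s))+\ell\,|U(s-D)-\kappa(X(s))|^2.\tag{8}$$

**Proof.** By (3) and Lemma 1, $|X|\le KR$ on $[0,\tau+D]$. So $|X|\le\overline X$ and $|\kappa(X)|\le\overline U$ there.

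If $t\in[0,\tau]$ were the first time with $|U(t)|\ge\overline U$, then (7) would apply at $t$ and give $|U(t)|\le M_3(KR+\epsilon)<\overline U$. Hence $|U|\le\overline U$ on $[-D,\tau]$, and (7) applies throughout.

Assumptions 2 and 3 now bound the left side of (8) by $-\lambda V+C_2C_f|X|\,|U(s-D)-\kappa(X)|$. Young's inequality finishes the proof. ∎

## 4 Stability analysis under approximate predictors

The following is Theorem 3 of [1].

**Theorem 1.** *Let Assumptions 1–4 and (7) hold, and let*
$$\Gamma(t)=|X(t)|^2+\int_{t-D}^tU(\theta)^2d\theta+\tilde D(t)^2 .$$
*There are constants $\gamma^*,b^*,\overline\Gamma>0$ and functions $\beta_1^*\in\mathcal{KL}$, $\alpha^*_{1:5}\in\mathcal K_\infty$ with the following property. If $\gamma<\gamma^*$, $b>b^*$, $\alpha_2^*(\overline{\Delta D})<\overline\Gamma$ and*
$$\epsilon<\epsilon^*:=(\alpha_1^*)^{-1}\big(\overline\Gamma-\alpha_2^*(\overline{\Delta D})\big),\tag{9}$$
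$$\Gamma(0)\le\alpha_3^*\big(\overline\Gamma-\alpha_1^*(\epsilon)-\alpha_2^*(\overline{\Delta D})\big),\tag{10}$$
*then every solution satisfies, for all $t\in[0,T)$,*
$$\Gamma(t)\le\alpha_3^*(\Gamma(0))+\alpha_1^*(\epsilon)+\alpha_2^*(\overline{\Delta D}),\tag{11}$$
$$|X(t)|^2+\int_{t-D}^tU(\theta)^2d\theta\le\beta_1^*(\Gamma(0),t)+\alpha_4^*(\overline{\Delta D})+\alpha_5^*(\epsilon).\tag{12}$$

The condition $\alpha_2^*(\overline{\Delta D})<\overline\Gamma$ is implicit in [1], where it is needed to define $\epsilon^*>0$. The two terms on the left of (12) are bounded separately there. The proof in [1] arrives at (10) with the inverse of $\alpha_3^*$. Our $\alpha_3^*$ dominates the identity, so that form is covered as well.

In our proof, $\gamma^*$ and $b^*$ can be any positive numbers, because the update law enters only through $|\tilde D|\le\overline{\Delta D}$.

**Proof.** We first reduce the theorem to one estimate.

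**Lemma 3.** *Let $A\ge1$, $B\ge0$ and $\sigma>0$ be such that, on every admissible interval,*
$$S(t)^2\le A\big(e^{-\sigma t}S(0)^2+\epsilon^2\big)+B\,\overline{\Delta D}^{\,2}.\tag{13}$$
*Then (9), (10) imply (11), (12) with $\overline\Gamma=R^2/(2A^2)$ and*
$$\alpha_1^*(r)=\alpha_5^*(r)=Ar^2,\quad \alpha_2^*(r)=\alpha_4^*(r)=(B+1)r^2,\quad \alpha_3^*(r)=Ar,\quad \beta_1^*(r,t)=Are^{-\sigma t}.$$

To see this, note that (9) and (10) give $A\epsilon^2+B\overline{\Delta D}^{\,2}<\overline\Gamma$ and $S(0)^2\le A\overline\Gamma$. Thus $\epsilon<R$ and $S(0)<R$, and the right side of (13) is less than $A^2\overline\Gamma+\overline\Gamma\le R^2$. So there is no first time at which $S=R$, and (13) holds on $[0,T)$. This gives (12), and adding $\tilde D^2\le\overline{\Delta D}^{\,2}$ gives (11). Lemma 3 is proved.

It remains to establish (13) on an admissible interval $[0,\tau]$. By (3), (7) and Lemma 1, for $t\in[0,\tau]$,
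$$|U(t)-\kappa(X(t+D))|\le M_4\big(\epsilon+|P_{\breve D(t)}(1,t)-P_D(1,t)|\big)\le M_4\big(\epsilon+KR\,\overline{\Delta D}\big)=:\delta .\tag{14}$$
On $[0,D]$ we have $|X|\le KS(0)$. On $[D,\tau+D]$, (8) and (14) give $\dot V\le-\frac\lambda2V+\ell\delta^2$. Therefore
$$|X(s)|^2\le C_1K^2S(0)^2e^{-\lambda(s-D)/2}+\frac{2\ell}{\lambda}\delta^2,\qquad 0\le s\le\tau+D.$$

Put $g(t)=e^{-\lambda t/2}S(0)^2+(1+\ell)\delta^2$. On $[0,\tau]$ we then have $|X(t)|^2\le cg(t)$ and, by (14),
$$U(t)^2\le2M_3^2|X(t+D)|^2+2\delta^2\le cg(t).$$
The function $g$ changes by a factor of at most $e^{\lambda\overline D/2}$ over one delay interval. The initial history contributes to $S(t)^2$ only for $t<D$, and then by at most $S(0)^2\le cg(t)$. Hence $S(t)^2\le cg(t)$. This is (13) with
$$\sigma=\lambda/2,\qquad A=c(1+\ell),\qquad B=AR^2.\qquad ∎$$

**Remark 1.** With these constants and $T=\infty$, the residual in $\overline{\Delta D}$ disappears in the limit. Repeat the argument from a time $t_0$, with $\sup_{t\ge t_0}S(t)$ in place of $R$ in (14), and let $t_0\to\infty$. Then $L=\limsup_{t\to\infty}S(t)^2$ satisfies $L\le A\epsilon^2+A\overline{\Delta D}^{\,2}L$. Since $A\overline{\Delta D}^{\,2}<\overline\Gamma/R^2\le1/2$, we obtain $L\le2A\epsilon^2$.

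## 5 Control in the presence of a wide delay interval

In Section 4, the condition $\alpha_2^*(\overline{\Delta D})<\overline\Gamma$ forces $\overline{\Delta D}^{\,2}<1/(2A^3)$, however large the domain is. We now let the comparison functions depend on the gains, and use the update law to make them independent of the domain.

**Theorem 2.** *Let Assumptions 1–4 and (7) hold, and put $b^*=1+\overline D\ell$. There is $\gamma^*>0$, independent of $b$ and of the domain, with the following property. For each $b>b^*$ and $\gamma<\gamma^*$, conditions (9), (10) imply (11), (12) with $\overline\Gamma=R^2/(2A^2)$, where $A$ and the comparison functions depend on $b,\gamma$ but not on $\overline X,\overline U$.*

If $f$ is globally Lipschitz, one pair of gains serves all domains, and $\overline\Gamma\to\infty$ as $\overline X,\overline U\to\infty$. Any delay interval, any $\epsilon$ and any bounded set of initial data then satisfy (9), (10) on a large enough domain. For other plants, $b^*$ grows with $C_f$, as it does in [1].

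**Proof.** We establish (13) on an admissible interval and apply Lemma 3. Write $w_0=w(0,t)=U(t-D)-\kappa(X(t))$ and $I=\int_0^1(1+x)w^2dx$.

*Norms.* Lemma 1 gives $\|w\|\le cS$. Conversely, $|f(\breve p,u)|\le c(|\breve p|+|w|)$, so Gronwall's inequality in (2) gives $|\breve p|\le c(|X|+\|w\|)$. The same bound follows for $\|u\|$. As $b>1$,
$$S\le c(|X|+\|w\|),\qquad S^2\le c(N-1),\qquad N-1\le cbS^2 .\tag{15}$$

*Derivative of $I$.* Set $s=t+Dx$ and $z(s,t)=\breve p(x,t)$. Then
$$z_s=\frac{\breve D(t)}{D}f(z,U(s-D)),\qquad z(t,t)=X(t),$$
so $t$ enters only through the initial time, the initial value and a parameter.

We use the classical theorem on dependence on data [13, Ch. V, Theorem 3.1]. If $F(s,z,\mu)$, $\partial_zF$ and $\partial_\mu F$ are continuous, the solution of $z_s=F$, $z(s_0)=\xi$ is $C^1$ in $(s_0,\xi,\mu)$. Moreover, $\partial_\xi z$ is the transition matrix of the linearization, and $\partial_{s_0}z=-\partial_\xi z\,F(s_0,\xi,\mu)$.

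Apply this on each side of the possible jump of $U$. The function $z$ is locally Lipschitz in $t$, and for almost every $t$,
$$z_t=\Big(1-\frac{\breve D}{D}\Big)\Phi(x,0,t)\dot X+\dot{\breve D}\,\partial_\varphi P_\varphi\big|_{\varphi=\breve D}.$$
Lemma 1 gives $|\partial_\varphi P_\varphi|\le KS$. With (5), this yields
$$D\kappa'(z)z_t=\tilde Dq_1+h,\qquad |h|\le c\gamma|\phi|S .$$
Now differentiate
$$I=\frac1{D^2}\int_t^{t+D}(D+s-t)\,\big[U(s-D)-\kappa(z(s,t))\big]^2ds$$
by Leibniz's rule, which needs no derivative of $U$. Using the definition of $\phi$,
$$D\dot I=2w(1,t)^2-w_0^2-\|w\|^2+2\tilde D\phi N-2\int_0^1(1+x)wh\,dx.\tag{16}$$

*Dissipation.* Since $|\Phi|\le e^{\overline DM_2}$, we have $|q_1|\le c(|X|+|w_0|)$, and so $|\phi|\le c(|X|+|w_0|)\|w\|/N$. Using $b\|w\|^2\le N$ and (15),
$$2b\Big|\int_0^1(1+x)wh\,dx\Big|\le c\gamma(|X|+|w_0|)S\le c_0\gamma\big(V+w_0^2+\|w\|^2\big)$$
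for a constant $c_0$ of the same type as $c$. Also $|w(1,t)|\le M_4\epsilon$ by (7). Adding $D$ times (8) to $b$ times (16) gives
$$D\dot N\le-\Big(\frac{D\lambda}2-c_0\gamma\Big)V-(b-c_0\gamma)\|w\|^2-(b-D\ell-c_0\gamma)w_0^2+2b\big(M_4^2\epsilon^2+\tilde D\phi N\big).$$
Choose $\gamma^*=\min\{\underline D\lambda/4,\,1/2\}/c_0$ and $\sigma=\frac14\min\{\lambda,1/\overline D\}$. Since $I\le2\|w\|^2$,
$$\dot N\le-\sigma(N-1)+\frac{2b}{D}\big(M_4^2\epsilon^2+\tilde D\phi N\big).\tag{17}$$

*Integrating factor.* Let $m=\exp\big(b\tilde D^2/(\gamma D)\big)$, so that $mN$ is the exponential of a multiple of the functional used in [1,4]. Then
$$1\le m\le\overline m:=\exp\big(b\,\overline{\Delta D}^{\,2}/(\gamma\underline D)\big),$$
and (5) gives $\dot m\le-\frac{2b}{D}\tilde D\phi\,m$. Thus (17) yields the linear inequality
$$\frac{d}{dt}(mN)\le-\sigma\,mN+\sigma\overline m\,(1+cb\epsilon^2).$$
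Integrating,
$$N(t)-1\le(\overline m-1)+\overline m\big(e^{-\sigma t}(N(0)-1)+cb\epsilon^2\big).$$
Use (15) and $\overline m-1\le\overline m\log\overline m$. This gives (13) with $A=cb\overline m$ and $B=A/\gamma$, neither of which involves $\overline X$ or $\overline U$. ∎

**Remark 2.** For an unmeasured actuator state, [1, Theorem 4] asserts a local bound $\Upsilon(t)\le\alpha_7^*(\Upsilon(0))+\alpha_6^*(\epsilon)$. Here $\Upsilon$ is the sum of $|X|$, $\tilde D^2$ and $L^1$ norms of $U,\dot U,\ddot U$, and the update law is subject only to growth bounds. For general $\epsilon$-accurate predictors this bound fails, because the estimate can drift.

Take $f(X,U)=U$, $\kappa(X)=-X$ and the update signal $X^2$, which satisfies those growth bounds. Let the approximate predictor be the exact one plus $\epsilon$. Then $X\equiv-\epsilon$, $U\equiv0$ solves the loop for every delay estimate. An estimate started at $D<\overline D$ rises at rate $\gamma\epsilon^2$ until it reaches $\overline D$. So $\Upsilon$ grows from $\epsilon$ to $\epsilon+(\overline D-D)^2$, which violates the bound for small $\epsilon$. Theorems 1 and 2 are unaffected, since (11) contains a term in $\overline{\Delta D}$.

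## 6 Conclusion

With a measured actuator state, the practical stability theorem of [1] follows from the Lipschitz dependence of the predictor on the delay estimate and the robustness of the delay-free loop. The update law is needed only to enlarge the admissible delay interval. For that purpose, one differentiation of the predictor flow and an integrating factor suffice. Both arguments give exponential transients and residuals quadratic in $\epsilon$ and $\overline{\Delta D}$.
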